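# Situated Conditionals of Arbitrary Depth: Representation and the Exact Cost of Minimal Closure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Situated conditionals, due to Casini, Meyer and Varzinczak, separate expectations from counterfactuals by means of two levels of plausibility. Their theory rests on a representation theorem for finite languages and on a reduction of an entailment relation, minimal closure, to polynomially many satisfiability checks. We improve both results. We show that the representation theorem fails as stated, and we repair it. The repair is a special case of a representation theorem for any number of levels and any set of atoms. We then extend minimal closure to any number of levels. With $n$ conditionals, the original two-level closure is decidable in polynomial time with $\lceil\log_2(4n+2)\rceil$ SAT calls. With unboundedly many levels, $\lceil\log_2((n+1)(n+2))\rceil$ calls suffice. Both numbers are optimal for every $n$, unless the polynomial hierarchy collapses. Finally, minimal entailment is $\Theta_2^p$-complete. Hence the open question of its $\Delta_2^p$-completeness has a negative answer unless $\Theta_2^p=\Delta_2^p$.

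## 1. Introduction

An agent may regard a supposition as unusual, or as plainly false, and still wish to reason from it. Casini, Meyer and Varzinczak [3], henceforth CMV, handle both cases with a *situated conditional* $\alpha\mid\!\sim_\gamma\beta$, which says that in situation $\gamma$, the normal cases of $\alpha$ are cases of $\beta$. Their semantics has one level of plausible worlds and one level of counterfactual worlds, and the situation selects the level. Some bodies of knowledge call for more levels.

**Example 1.1.** We believe that there are neither dodos nor griffins. Supposing that there were one or the other, we would still rule out griffins. Yet we hold that griffins, if they existed, would normally fly. With two levels, the first two statements make griffins impossible, and everything follows about them. A third level avoids this.

CMV suggest additional levels as future work. They also ask whether their entailment relation, for which they give a procedure with $O(n^3)$ propositional checks on $n$ conditionals, is $\Delta_2^p$-complete. We address both points.

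Our first result (Theorem 3.1) characterises by postulates the conditionals that arise from any number of levels, and those that arise from at most $k$ levels. The set of atoms may be infinite. The result is new even for two levels and finitely many atoms, because the postulates of CMV turn out to be incomplete (Proposition 3.1).

Our second result (Theorems 5.1 and 5.2) determines the cost of entailment for each number $n$ of conditionals and each bound on the number of levels. Three cases are shown below, where $\mathrm{BH}_m$ is the $m$-th class of the Boolean hierarchy over NP.

| Levels | Non-entailment is complete for | SAT calls |
|---|---|---|
| 1 (rational closure) | $\mathrm{BH}_{2n+1}$ | $\lceil\log_2(2n+2)\rceil$ |
| 2 (minimal closure of CMV) | $\mathrm{BH}_{4n+1}$ | $\lceil\log_2(4n+2)\rceil$ |
| unbounded | $\mathrm{BH}_{n^2+3n+1}$ | $\lceil\log_2((n+1)(n+2))\rceil$ |

A polynomial-time algorithm that saved one call, for even one value of $n$, would collapse the polynomial hierarchy. When $n$ is not fixed, all these problems are $\Theta_2^p$-complete.

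Section 2 collects the results we use. Section 3 treats semantics and postulates, Section 4 entailment, and Section 5 computation. Section 6 discusses earlier work, and Section 7 closes the paper. The two longest proofs are given in the appendix.

## 2. Formal background

Let $\mathcal P$ be a set of atoms, $\mathcal L$ the propositional language over it, and $\mathcal U$ the set of valuations. We write $[\alpha]$ for the set of models of $\alpha$.

### 2.1. Rational consequence

A binary relation $\mid\!\sim$ on $\mathcal L$ is *rational* if it satisfies the following postulates.

- (Ref) $\alpha\mid\!\sim\alpha$.
- (LLE) If $\alpha\equiv\beta$ and $\alpha\mid\!\sim\delta$, then $\beta\mid\!\sim\delta$.
- (RW) If $\alpha\mid\!\sim\beta$ and $\beta\models\delta$, then $\alpha\mid\!\sim\delta$.
- (And) If $\alpha\mid\!\sim\beta$ and $\alpha\mid\!\sim\delta$, then $\alpha\mid\!\sim\beta\wedge\delta$.
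- (Or) If $\alpha\mid\!\sim\delta$ and $\beta\mid\!\sim\delta$, then $\alpha\vee\beta\mid\!\sim\delta$.
- (CM) If $\alpha\mid\!\sim\beta$ and $\alpha\mid\!\sim\delta$, then $\alpha\wedge\delta\mid\!\sim\beta$.
- (RM) If $\alpha\mid\!\sim\beta$ and $\alpha\mid\!\not\sim\neg\delta$, then $\alpha\wedge\delta\mid\!\sim\beta$.

**Theorem 2.1 ([5, 12]).** *Let $\mathcal P$ be finite. A relation $\mid\!\sim$ is rational iff there is a map $R:\mathcal U\to\mathbb N\cup\{\infty\}$ such that $\alpha\mid\!\sim\beta$ holds exactly when all $R$-least elements of $\{u\in[\alpha]:R(u)\ne\infty\}$ satisfy $\beta$.*

### 2.2. Bounded access to SAT

The classes $\Delta_2^p$ and $\Theta_2^p$ consist of the problems decidable in polynomial time with, respectively, polynomially and logarithmically many SAT calls. A language is in $\mathrm{BH}_m$ if there are NP sets $A_1\subseteq\dots\subseteq A_m$ such that it consists of the words lying in an odd number of them. Completeness refers to polynomial-time many-one reductions.

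The problem FirstOdd asks whether a list of sentences has a satisfiable member and the first such member occupies an odd position. We use three known facts.

- **(C1)** FirstOdd is $\Theta_2^p$-complete. For lists of a fixed odd length $m$, it is $\mathrm{BH}_m$-complete [15, 16].
- **(C2)** A language decidable in polynomial time with $d$ nonadaptive SAT calls lies in $\mathrm{BH}_{d+1}\cap\mathrm{coBH}_{d+1}$ [2, 10].
- **(C3)** If $\mathrm{BH}_m\subseteq\mathrm{coBH}_m$ for some $m\geq1$, then the polynomial hierarchy collapses [9].

## 3. Situated conditionals of arbitrary depth

We begin by removing the bound on the number of levels.

**Definition 3.1 (Layered Interpretation).** Let $\Lambda$ and $I$ be linearly ordered sets. The *ranks* are the pairs $\langle l,i\rangle\in\Lambda\times I$, ordered lexicographically, together with a greatest element $\infty$. The *level* of a rank is given by $\mathrm{lv}\langle l,i\rangle=l$ and $\mathrm{lv}\,\infty=\infty$.

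A *layered interpretation* is a map $E$ from $\mathcal U$ to ranks under which each satisfiable $\varphi$ has a model of least rank. We denote that rank by $E(\varphi)$, and put $E(\varphi)=\infty$ for unsatisfiable $\varphi$. The *depth* of $E$ is the number of levels other than $\infty$ that it uses.

**Definition 3.2 (Scope and Satisfaction).** The *scope* of $\gamma$ in $E$ is
$$S_E(\gamma)=\{u\in[\gamma]: E(u)\neq\infty,\ \mathrm{lv}\,E(u)=\mathrm{lv}\,E(\gamma)\}.$$
We say that $E$ *satisfies* $\alpha\mid\!\sim_\gamma\beta$ if all $E$-least elements of $[\alpha]\cap S_E(\gamma)$ satisfy $\beta$. The conditionals satisfied by $E$ form the ternary relation *generated* by $E$.

The *epistemic interpretations* of CMV are the case where $\mathcal P$ is finite, $\Lambda=\{0,1\}$, $I=\mathbb N$, and the ranks used in each level are numbered from $0$ without gaps. CMV write $\langle\mathtt f,i\rangle$, $\langle\infty,i\rangle$ and $\langle\infty,\infty\rangle$ for our $\langle0,i\rangle$, $\langle1,i\rangle$ and $\infty$. Definition 3.2 then agrees with theirs. For finite $\mathcal P$, every layered interpretation of depth at most 2 becomes epistemic after renumbering.

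With a conditional $c=(\alpha\mid\!\sim_\gamma\beta)$ we associate the sentences
$$s_c=\gamma,\qquad v_c=\alpha\wedge\gamma\wedge\beta,\qquad f_c=\alpha\wedge\gamma\wedge\neg\beta .$$
Models of $v_c$ *verify* $c$, and models of $f_c$ *falsify* it.

**Lemma 3.1.** *$E$ fails to satisfy $c$ iff*
$$E(f_c)\neq\infty,\qquad \mathrm{lv}\,E(s_c)=\mathrm{lv}\,E(f_c),\qquad E(f_c)\le E(v_c).$$

*Proof.* The scope of $\gamma$ is an initial segment of $[\gamma]$. So $c$ fails iff some falsifier lies in the scope and has least rank in $[\alpha\wedge\gamma]=[v_c]\cup[f_c]$. The first two conditions say that the least falsifiers lie in the scope. The third says that their rank is least in $[\alpha\wedge\gamma]$. ∎

A ternary relation is *basic* if $\mid\!\sim_\gamma$ is rational for every $\gamma$. (The list displayed by CMV omits CM, although their text treats each $\mid\!\sim_\gamma$ as rational. We include CM, which only strengthens Proposition 3.1.) CMV call a basic relation a *full situated conditional* (FSC) if it satisfies the following.

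- (Ext) If $\gamma\equiv\delta$, then $\alpha\mid\!\sim_\gamma\beta$ iff $\alpha\mid\!\sim_\delta\beta$.
- (Inc) If $\alpha\mid\!\sim_\gamma\beta$, then $\alpha\wedge\gamma\mid\!\sim_\top\beta$.
- (Vac) If $\top\mid\!\not\sim_\top\neg\gamma$ and $\alpha\wedge\gamma\mid\!\sim_\top\beta$, then $\alpha\mid\!\sim_\gamma\beta$.
- (SupExp) If $\alpha\mid\!\sim_{\gamma\wedge\delta}\beta$, then $\alpha\wedge\gamma\mid\!\sim_\delta\beta$.
- (SubExp) If $\delta\mid\!\sim_\top\bot$ and $\alpha\wedge\gamma\mid\!\sim_\delta\beta$, then $\alpha\mid\!\sim_{\gamma\wedge\delta}\beta$.

Their representation theorem asserts that, for finite $\mathcal P$, the FSCs are exactly the relations generated by epistemic interpretations. They also show that every epistemic interpretation satisfies

- (Cond) If $\gamma\mid\!\not\sim_\top\bot$, then $\alpha\wedge\gamma\mid\!\sim_\top\beta$ iff $\alpha\mid\!\sim_\gamma\beta$.

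Their completeness proof applies Vac whenever $\gamma$ has a model of level $0$. The premise of Vac, however, requires a model of rank $\langle0,0\rangle$. This gap cannot be closed.

**Proposition 3.1.** *Let $\mathcal P$ be finite with at least two atoms, and let $N=|\mathcal U|$. Some FSC violates Cond, and so is generated by no epistemic interpretation. Moreover, there are at least $2^{\binom{N-2}{(N-2)/2}}$ FSCs, and at most $(2N+1)^N$ epistemic interpretations.*

*Proof.* Fix distinct valuations $u_0,u_1$ and let $V$ contain the others. Put $R(u_0)=0$, $R(u_1)=1$, and $R=2$ on $V$. Let $\mathcal D$ be any family of subsets of $V$ that contains $\emptyset$ and is closed under subsets.

Call $G\subseteq\mathcal U$ *open* if $u_0\notin G$ and either $u_1\notin G$ or $G\cap V\in\mathcal D$. Subsets of open sets are open. Put $S(\gamma)=[\gamma]$ if $[\gamma]$ is open, and $S(\gamma)=[\gamma]\cap\{u_0,u_1\}$ otherwise. Define $\alpha\mid\!\sim_\gamma\beta$ to hold iff $\beta$ is true throughout
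$$\min\nolimits_R([\alpha]\cap S(\gamma))=(\min\nolimits_R[\alpha\wedge\gamma])\cap S(\gamma).$$
The two sets are equal because $S(\gamma)$ is an initial segment of $[\gamma]$.

This relation is basic by Theorem 2.1, and it satisfies Ext. Since openness passes to subsets,
$$S(\delta)\cap[\gamma]\subseteq S(\gamma\wedge\delta).\tag{1}$$
This gives SupExp and, taking $\delta=\top$, Inc. If $\top\mid\!\not\sim_\top\neg\gamma$, then $u_0\in[\gamma]$, so (1) is an equality for $\delta=\top$. This gives Vac. If $\delta\mid\!\sim_\top\bot$, then $[\delta]\subseteq V$ is open, and (1) is again an equality. This gives SubExp.

For nonempty $H\subseteq V$, choose $\alpha,\gamma$ with $[\alpha]=H$ and $[\gamma]=H\cup\{u_1\}$. Then $\gamma\mid\!\not\sim_\top\bot$ and $\alpha\wedge\gamma\mid\!\sim_\top\bot$, whereas $\alpha\mid\!\sim_\gamma\bot$ holds iff $H\notin\mathcal D$. So Cond fails whenever $\mathcal D\neq\{\emptyset\}$, and distinct families give distinct FSCs.

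The members of $\mathcal D$ of size $(N-2)/2$ can be chosen freely, which gives the lower count. An epistemic interpretation has at most $2N+1$ possible ranks for each valuation, which gives the upper count. ∎

Vac is thus too weak for two levels. On the other hand, SubExp is too strong for three (Example 4.1). We replace Inc, Vac, SupExp and SubExp by a relativised form of Cond and a postulate for absurd situations.

- **(RCond)** If $\gamma\mid\!\not\sim_\delta\bot$, then $\alpha\wedge\gamma\mid\!\sim_\delta\beta$ iff $\alpha\mid\!\sim_{\gamma\wedge\delta}\beta$.
- **(Abs)** If $\delta\mid\!\sim_\delta\bot$, then $\alpha\mid\!\sim_{\gamma\wedge\delta}\beta$.

RCond lets a supposition move between premise and situation, provided the situation does not rule it out. Abs says that a situation which rules itself out remains absurd when strengthened. A further postulate, for each integer $k\ge1$, bounds the depth.

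- **(Dep$_k$)** If $\gamma_{j+1}\models\gamma_j$ and $\gamma_{j+1}\mid\!\sim_{\gamma_j}\bot$ for all $0\le j<k$, then $\gamma_k\mid\!\sim_{\gamma_k}\bot$.

**Theorem 3.1 (Representation).** *Let $\mathcal P$ be any set of atoms. A ternary relation on $\mathcal L$ is generated by*

*(a) a layered interpretation iff it is basic and satisfies Ext, RCond and Abs;*

*(b) a layered interpretation of depth at most $k$ iff it is basic and satisfies Ext, RCond, Abs and Dep$_k$;*

*(c) a layered interpretation of depth at most 2 iff it is an FSC satisfying Cond.*

The proof is in Appendix A.1. By (c), the theorem of CMV becomes correct once the first premise of Vac is changed to $\gamma\mid\!\not\sim_\top\bot$.

## 4. Reasoning at arbitrary depth

We now define entailment from a finite set $KB$ of situated conditionals. Fix $k\in\{1,2,\dots\}\cup\{\omega\}$. A *$k$-interpretation* is a map from $\mathcal U$ into the well-ordered set $\{\langle l,i\rangle\in\mathbb N^2: l<k\}\cup\{\infty\}$. It is a *$k$-model* of $KB$ if it satisfies every member of $KB$. We compare $k$-interpretations pointwise.

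A rank can be raised within its level or moved to the next level:
$$\mathrm{next}\langle l,i\rangle=\langle l,i+1\rangle,\qquad 
\mathrm{jump}\langle l,i\rangle=\begin{cases}\langle l+1,0\rangle&\text{if }l+1<k,\\ \infty&\text{otherwise.}\end{cases}$$
Both operations fix $\infty$. They are monotone, and they strictly increase every other rank.

**Definition 4.1 (Threshold).** The *threshold* of a conditional $c$ in $E$ is
$$\theta_E(c)=\min\{\mathrm{next}\,E(v_c),\ \mathrm{jump}\,E(s_c)\}.$$
For a map $t$ from $KB$ to ranks, let
$$E_t(u)=\max\{t(c):c\in KB,\ u\in[f_c]\},$$
where $\max\emptyset=\langle0,0\rangle$. Finally, put $T(E)=E_{\theta_E}$.

By Lemma 3.1, $E$ satisfies $c$ iff $\theta_E(c)\le E(f_c)$. So $E$ is a $k$-model of $KB$ iff $T(E)\le E$. The operator $T$ is monotone. Let
$$\mathrm{Rk}(n,k)=\{\langle l,i\rangle\in\mathbb N^2: l<k,\ l+i\le n\}.$$

**Proposition 4.1.** *$KB$ has a least $k$-model $E^k_{KB}$, which is the only fixed point of $T$. If $|KB|\le n$, then its values, and its thresholds on $KB$, lie in $\mathrm{Rk}(n,k)\cup\{\infty\}$.*

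*Proof.* Existence follows by the Knaster–Tarski argument. The constant map $\infty$ is a $k$-model. Let $E$ be the pointwise minimum of all $k$-models. For each $k$-model $E'$ we have $T(E)\le T(E')\le E'$, so $T(E)\le E$. Then $T(T(E))\le T(E)$, so $T(E)$ is a $k$-model and $E\le T(E)$. Thus $E$ is the least $k$-model and a fixed point.

Let $E'$ be any fixed point. It is a $k$-model, so $E\le E'$. Suppose $E(u)<E'(u)$, with $u$ chosen so that $E(u)$ is least. If $u$ falsifies $c\in KB$, then $\theta_E(c)\le E(u)\neq\infty$. Hence $\theta_E(c)$ equals $\mathrm{next}\,E(w)$ for some $w\in[v_c]$, or $\mathrm{jump}\,E(w)$ for some $w\in[s_c]$. In both cases $E(w)<E(u)$, so $E'(w)=E(w)$, and therefore $\theta_{E'}(c)\le\theta_E(c)$. It follows that $E'(u)=T(E')(u)\le E(u)$, a contradiction.

Let $X$ consist of $\langle0,0\rangle$ and the thresholds $\theta_E(c)\neq\infty$ with $c\in KB$. It has at most $n+1$ elements and contains every value of $E$ other than $\infty$. Each element except $\langle0,0\rangle$ arises from a smaller element of $X$ by next or jump. These operations increase $l+i$ by at most one, so $X\subseteq\mathrm{Rk}(n,k)$. ∎

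**Definition 4.2 (Minimal Entailment at Depth $k$).** We write $KB\models_k q$ if $E^k_{KB}$ satisfies the conditional $q$.

**Corollary 4.1.** *Let $\mathcal P$ be finite. Then $\models_2$ is the minimal entailment of CMV. Also, $\models_1$ is rational closure when $\alpha\mid\!\sim_\gamma\beta$ is read as $\alpha\wedge\gamma\mid\!\sim\beta$.*

*Proof.* Each value of $E^k_{KB}$ other than $\langle0,0\rangle$ and $\infty$ is a threshold, so it arises from a smaller value by next or jump. Hence there are no gaps, and $E^k_{KB}$ either takes the value $\langle0,0\rangle$ or is constantly $\infty$.

Thus $E^2_{KB}$ is the pointwise least epistemic model, by which CMV define entailment. It is constantly $\infty$ exactly when $KB$ is inconsistent in their sense, and then everything is entailed on both accounts. Likewise, $E^1_{KB}$ is the least ranked model, which defines rational closure [6]. ∎

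**Example 4.1.** With atoms $\mathsf d,\mathsf g,\mathsf f$ for dodo, griffin and flying, Example 1.1 becomes
$$KB=\{\mathsf d\vee\mathsf g\mid\!\sim_\top\bot,\quad \mathsf g\mid\!\sim_{\mathsf d\vee\mathsf g}\bot,\quad \mathsf g\mid\!\sim_{\mathsf g}\mathsf f\}.$$
For $k=2$ the three thresholds are $\langle1,0\rangle,\infty,\infty$, so $\mathsf g\mid\!\sim_{\mathsf g}\bot$ is entailed. For $k\ge3$ they are $\langle1,0\rangle,\langle2,0\rangle,\langle2,1\rangle$, and not even $\mathsf g\mid\!\sim_{\mathsf g}\neg\mathsf f$ is entailed. In the latter model, SubExp fails for $\delta=\mathsf d\vee\mathsf g$, $\alpha=\gamma=\mathsf g$ and $\beta=\bot$.

## 5. Computing minimal entailment

Our procedure never computes the least model. It only asks for upper bounds on the ranks of three sentences, and such bounds have short certificates.

**Lemma 5.1.** *Given $KB$, $k$, a sentence $\varphi$ and a rank $r\neq\infty$, deciding whether $E^k_{KB}(\varphi)\le r$ is in NP.*

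*Proof.* Guess a map $t:KB\to\mathrm{Rk}(|KB|,k)\cup\{\infty\}$, a valuation $u$, and a valuation $w_c$ for each $c$ with $t(c)\ne\infty$. Only the atoms of the input need values. Check that $u\in[\varphi]$ and $E_t(u)\le r$. For each $w_c$, check that
$$w_c\in[v_c]\text{ and }\mathrm{next}\,E_t(w_c)\le t(c),\quad\text{or}\quad w_c\in[s_c]\text{ and }\mathrm{jump}\,E_t(w_c)\le t(c).$$
If the checks succeed, then $\theta_{E_t}(c)\le t(c)\le E_t(f_c)$ for all $c\in KB$. So $E_t$ is a $k$-model, and $E^k_{KB}(\varphi)\le E_t(u)\le r$.

Conversely, suppose $E^k_{KB}(\varphi)\le r$. By Proposition 4.1 we may take for $t$ the thresholds of $E^k_{KB}$. Then $E_t=E^k_{KB}$, and suitable valuations exist. ∎

For a knowledge base of at most $n$ conditionals, put $h=\min\{k,n+1\}$ and
$$M=M(n,k)=|\mathrm{Rk}(n,k)|=\sum_{l=0}^{h-1}(n-l+1)=\frac{h(2n+3-h)}2 .$$
For $k=1,2,\omega$, the number $2M$ equals $2n+2$, $4n+2$ and $(n+1)(n+2)$, respectively.

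List $\mathrm{Rk}(n,k)$ as $r_1<\dots<r_M$. Call $r_j$ *final* if it has the form $\langle l,n-l\rangle$, that is, if it is the last rank of its level. For a query $q$ and $E=E^k_{KB}$, define tests numbered $1,\dots,2M-1$:

- test $2j-1$ is $E(f_q)\le r_j$;
- test $2j$ is $E(s_q)\le r_j$ if $r_j$ is final, and $E(v_q)\le r_j$ otherwise.

Let $p^*$ be the number of the first successful test, with $p^*=2M$ if none succeeds.

**Lemma 5.2.** *$KB\not\models_k q$ iff $p^*$ is odd.*

*Proof.* We use Lemma 3.1 and the fact that all values of $E$ lie in $\mathrm{Rk}(n,k)\cup\{\infty\}$.

Suppose $q$ fails in $E$, and let $E(f_q)=r_j$. Test $2j-1$ is the first odd test to succeed. Let $j'<j$. If $r_{j'}$ is final, its level is below $\mathrm{lv}\,r_j=\mathrm{lv}\,E(s_q)$, so test $2j'$ fails. Otherwise that test fails because $E(v_q)\ge r_j$. So $p^*=2j-1$.

Conversely, let $p^*=2j-1$. Then $E(f_q)=r_j$. If $E(s_q)$ had a level $l<\mathrm{lv}\,r_j$, the even test for $\langle l,n-l\rangle$ would have succeeded earlier. If $E(v_q)=r_{j'}$ with $j'<j$, test $2j'$ would have succeeded in either of its forms, since $v_q\models s_q$. So $q$ fails in $E$. ∎

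> **Algorithm 1.** Input: $KB$, $k$, $q$.
> 1. Find $p^*\in\{1,\dots,2M\}$ by binary search, with one SAT call for each question "is $p^*\le p$?".
> 2. Return *true* iff $p^*$ is even.

**Theorem 5.1.** *For $|KB|\le n$, Algorithm 1 decides $KB\models_k q$ with at most $\lceil\log_2(2M)\rceil$ SAT calls, in time polynomial in $n$ and the input size. Alternatively, $2M-1$ nonadaptive calls suffice.*

*Proof.* For $p<2M$, the condition $p^*\le p$ says that one of the first $p$ tests succeeds. By Lemma 5.1 this is an NP condition, so it reduces to one SAT instance. Binary search among $2M$ values needs $\lceil\log_2(2M)\rceil$ such questions. One may instead ask all $2M-1$ at once. Correctness is Lemma 5.2. ∎

### 5.1. Exact complexity

The tests above are a complete description of the difficulty of the problem.

**Theorem 5.2.** *Fix $k\in\{1,2,\dots\}\cup\{\omega\}$, and let the number of atoms in the input be unrestricted.*

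*(a) For each fixed $n\ge0$, deciding $KB\not\models_k q$ for $|KB|\le n$ is $\mathrm{BH}_{2M-1}$-complete, where $M=M(n,k)$.*

*(b) Unless the polynomial hierarchy collapses, there is no $n$ for which this problem is decidable in polynomial time with fewer than $\lceil\log_2(2M)\rceil$ SAT calls, or with fewer than $2M-1$ nonadaptive calls.*

*(c) With no bound on $|KB|$, deciding $KB\models_k q$ is $\Theta_2^p$-complete.*

The proof is in Appendix A.2. Its main difficulty is that the same $n$ conditionals must produce every rank of every level. It achieves this by using them in increasing order to pass between levels, and in decreasing order to climb within a level.

Corollary 4.1 and part (c) now answer the question of CMV.

**Corollary 5.1.** *The minimal entailment of CMV is $\Theta_2^p$-complete. It is $\Delta_2^p$-complete iff $\Theta_2^p=\Delta_2^p$.*

## 6. Related work

The language, the two-level semantics, minimal closure, the postulate Cond and the proposal to add levels are all due to CMV [3]. Rankings with several infinite levels appear in belief change, in the work of Konieczny [11] and Hunter [8]. Hunter uses ranks below $\omega^2$, as our $\omega$-interpretations do. Those papers study revision operators rather than ternary conditionals.

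The effect of RCond on scopes resembles that of the supplementary AGM postulates [1]. Our passage to infinite languages adapts the familiar construction of an ordering of worlds from an ordering of sentences [5]. The use of pointwise least models follows Giordano et al. [6].

The closest complexity result is that of Eiter and Lukasiewicz [4], who proved that entailment in System Z, the counterpart of rational closure, is $\Theta_2^p$-complete. The case $k=1$ of Theorem 5.2(c) is therefore essentially theirs. So is the idea, used in Lemma 5.1, of bounding a least ranking by guessing an admissible one. Leisegang, Meyer and Rudolph [13] obtain the same complexity for rational closure in a standpoint logic.

Goldszmidt and Pearl [7] answer queries with logarithmically many satisfiability tests once the ranking of the rules has been computed. Our count involves no such precomputation. Liberatore [14] shows that entailment from the longest consistent prefix of $n$ given sentences is complete at level $2n-1$ of the Boolean hierarchy. This is the nearest precedent for Theorem 5.2(a). There the ordering is part of the input, whereas here both ranks and levels have to be inferred.

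## 7. Concluding remarks

Over the rational postulates, Ext, RCond and Abs characterise situated conditionals with any number of levels, and one further postulate bounds that number. Minimal closure extends to every depth and remains $\Theta_2^p$-complete. Unless the polynomial hierarchy collapses, the optimal number of SAT calls is $\log_2n+O(1)$ at each fixed finite depth, and $2\log_2n+O(1)$ at unbounded depth.

Our calls are larger than those of CMV, since each encodes up to $n+1$ valuations. Whether the smaller number of calls pays off with actual solvers is an experimental question that we have not studied.

## Appendix A. Proofs

### A.1. Proof of Theorem 3.1

**Soundness in (a) and (b).** Let $E$ generate $\mid\!\sim$. For finite $\mathcal P$, number the ranks occurring in $S_E(\gamma)$ in increasing order, and give all other valuations the value $\infty$. Theorem 2.1 shows that $\mid\!\sim_\gamma$ is rational.

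For infinite $\mathcal P$, an instance of a postulate involves only a finite set $Q$ of atoms. Give each valuation of $Q$ the $E$-rank of the conjunction of its literals. This preserves the rank of every sentence over $Q$. By Lemma 3.1 it preserves satisfaction of conditionals over $Q$, so the finite case applies.

Ext is immediate. If $\gamma\mid\!\not\sim_\delta\bot$, then $[\gamma]$ meets $S_E(\delta)$. Hence $S_E(\gamma\wedge\delta)=[\gamma]\cap S_E(\delta)$, which gives RCond. Next, $\delta\mid\!\sim_\delta\bot$ holds iff $E(\delta)=\infty$. In that case $S_E(\gamma\wedge\delta)=\emptyset$, which gives Abs. Finally, a counterexample to Dep$_k$ has
$$\mathrm{lv}\,E(\gamma_0)<\dots<\mathrm{lv}\,E(\gamma_k)<\infty,$$
so the depth of $E$ exceeds $k$.

**Completeness in (a) and (b) for finite $\mathcal P$.** Start with $\delta_0=\top$. Given $\delta_l$, stop if $\delta_l\mid\!\sim_{\delta_l}\bot$. Otherwise let $R_l$ represent $\mid\!\sim_{\delta_l}$ as in Theorem 2.1. The set
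$$W_l=\{u\in[\delta_l]:R_l(u)\neq\infty\}$$
is nonempty. Choose $\delta_{l+1}$ with $[\delta_{l+1}]=[\delta_l]\setminus W_l$.

Since $\mathcal U$ is finite, the process stops at some $\delta_m$. For $l<m$ we have $\delta_{l+1}\models\delta_l$ and $\delta_{l+1}\mid\!\sim_{\delta_l}\bot$. So Dep$_k$, if assumed, gives $m\le k$.

Put $E(u)=\langle l,R_l(u)\rangle$ for $u\in W_l$, and $E(u)=\infty$ for $u\in[\delta_m]$. Then $E$ has depth $m$. To see that it generates $\mid\!\sim$, take any situation $\gamma$.

*Case 1: $\mathrm{lv}\,E(\gamma)=l<m$.* Then $\gamma\models\delta_l$ and $[\gamma]$ meets $W_l$, so $\gamma\mid\!\not\sim_{\delta_l}\bot$. By RCond and Ext, $\alpha\mid\!\sim_\gamma\beta$ iff $\alpha\wedge\gamma\mid\!\sim_{\delta_l}\beta$. The latter says that the $R_l$-least elements of $[\alpha\wedge\gamma]\cap W_l=[\alpha]\cap S_E(\gamma)$ satisfy $\beta$, as required.

*Case 2: $E(\gamma)=\infty$.* Then $\gamma\models\delta_m$. By Abs and Ext, all conditionals with situation $\gamma$ belong to the relation. All are satisfied by $E$ too, since $S_E(\gamma)=\emptyset$.

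**Completeness in (a) and (b) for arbitrary $\mathcal P$.** For each finite $Q\subseteq\mathcal P$, the preceding construction gives an interpretation $E_Q$ generating the restriction of $\mid\!\sim$ to sentences over $Q$.

Call $\alpha$ *possible* if $\alpha\mid\!\not\sim_\alpha\bot$. For $\alpha$ over $Q$, this means $E_Q(\alpha)\neq\infty$. For possible $\alpha,\beta$ over $Q$, Definition 3.2 gives
$$E_Q(\alpha)<E_Q(\beta)\iff\alpha\vee\beta\mid\!\sim_{\alpha\vee\beta}\neg\beta,$$
$$\mathrm{lv}\,E_Q(\alpha)<\mathrm{lv}\,E_Q(\beta)\iff\beta\mid\!\sim_{\alpha\vee\beta}\bot .$$
These comparisons do not depend on $Q$. Any finitely many sentences lie over a common $Q$, so the comparisons define two total preorders on the possible sentences. Let $I$ and $\Lambda$ be their respective linearly ordered quotients. Under Dep$_k$, every $E_Q$ has depth at most $k$, so $|\Lambda|\le k$.

For possible $\alpha$, let $e(\alpha)\in\Lambda\times I$ be the pair of its classes. For other $\alpha$, let $e(\alpha)=\infty$. On sentences over $Q$, the maps $e$ and $E_Q$ order ranks and levels in the same way, and take the value $\infty$ on the same sentences. In particular,
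$$\varphi\models\psi_1\vee\dots\vee\psi_m\quad\text{implies}\quad e(\varphi)\ge\min_j e(\psi_j),\tag{2}$$
where the empty minimum is $\infty$.

Let $E(u)$ be the greatest element of $\{e(\varphi):u\in[\varphi]\}$ if there is one, and $\infty$ otherwise. Every model $u$ of $\varphi$ has $E(u)\ge e(\varphi)$. If $e(\varphi)\ne\infty$, then the set
$$\{\varphi\}\cup\{\neg\psi:e(\psi)>e(\varphi)\}$$
is finitely satisfiable by (2). By compactness it has a model $u$, and this model has $E(u)=e(\varphi)$.

So $E$ is a layered interpretation with $E(\varphi)=e(\varphi)$ for all $\varphi$. By Lemma 3.1, it agrees with $E_Q$ on all conditionals over $Q$. Hence it generates $\mid\!\sim$.

**Part (c).** Let $E$ have depth at most 2. Its relation is basic and satisfies Ext and RCond. Cond is the case $\delta=\top$ of RCond. Vac follows from Cond, since $\top\mid\!\not\sim_\top\neg\gamma$ implies that $[\gamma]$ meets $S_E(\top)$.

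SupExp follows from RCond when $[\gamma]$ meets $S_E(\delta)$, and its conclusion holds vacuously otherwise. Inc is its case $\delta=\top$. If $\delta\mid\!\sim_\top\bot$, then $[\delta]$ avoids the lowest level in use, so its members of rank other than $\infty$ share one level. Thus $S_E(\gamma\wedge\delta)=[\gamma]\cap S_E(\delta)$, which gives SubExp.

Conversely, let $\mid\!\sim$ be an FSC satisfying Cond. By (b), it suffices to derive RCond, Abs and Dep$_2$. We use Ext and LLE tacitly.

*RCond.* Suppose $\gamma\mid\!\not\sim_\delta\bot$. If $\delta\mid\!\sim_\top\bot$, apply SupExp and SubExp. Otherwise Cond gives $\gamma\wedge\delta\mid\!\not\sim_\top\bot$. By Cond for the situations $\delta$ and $\gamma\wedge\delta$, both sides of RCond are then equivalent to $\alpha\wedge\gamma\wedge\delta\mid\!\sim_\top\beta$.

*Abs.* Suppose $\delta\mid\!\sim_\delta\bot$. Inc gives $\delta\mid\!\sim_\top\bot$. RW and CM give $\alpha\wedge(\gamma\wedge\delta)\mid\!\sim_\delta\beta$. SubExp now gives $\alpha\mid\!\sim_{\gamma\wedge\delta}\beta$.

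*Dep$_2$.* From $\gamma_1\models\gamma_0$ and $\gamma_1\mid\!\sim_{\gamma_0}\bot$, Inc gives $\gamma_1\mid\!\sim_\top\bot$. Applying SubExp to $\gamma_2\wedge\gamma_2\mid\!\sim_{\gamma_1}\bot$ and using $\gamma_2\models\gamma_1$, we obtain $\gamma_2\mid\!\sim_{\gamma_2}\bot$. ∎

### A.2. Proof of Theorem 5.2

**Upper bounds.** For $1\le p\le 2M-1$, let $A_p$ be the set of instances with $p^*\le p$. These sets form an increasing chain of NP sets. An instance lies in exactly $2M-p^*$ of them, so Lemma 5.2 puts non-entailment in $\mathrm{BH}_{2M-1}$. Membership in $\Theta_2^p$ follows from Theorem 5.1.

**The reduction.** Let $\varphi_1,\dots,\varphi_{2M-1}$ be given. Let $p_0$ be the position of the first satisfiable member, with $p_0=2M$ if there is none. We construct $KB=\{c_1,\dots,c_n\}$ and $q$ such that
$$KB\not\models_k q\iff p_0\text{ is odd}.\tag{3}$$

Put $\psi_p=\varphi_1\vee\dots\vee\varphi_p$ for $p<2M$, and $\psi_{2M}=\top$. Then $\psi_p$ is satisfiable iff $p\ge p_0$. For $l<h$, let $j_l$ be the position of the final rank of level $l$, so that $r_{j_l}=\langle l,n-l\rangle$. Put $j_{-1}=0$. For $\langle l,i\rangle\in\mathrm{Rk}(n,k)$, let
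$$F(l,i)=\{1,\dots,l\}\cup\{n-i+1,\dots,n\}.$$

We use the following *types* of valuations. In the table, $0\le l<h$, and in the last three rows $\langle l,i\rangle=r_j$ ranges over $\mathrm{Rk}(n,k)$. We call $l$ the *stage* of the type.

| Type | Exists if | Index | Falsifies $c_m$ iff | Verifies in $KB$ | In the situation of $c_m$ | Role for $q$ |
|---|---|---|---|---|---|---|
| $a_l$ | always | $2M$ | $m\in F(l,0)$ | none | iff $m\le l+1$ | outside its situation |
| $b_l$ | $l<h-1$ | $2j_l$ | $m\in F(l,0)$ | none | iff $m\le l+1$ | in its situation only |
| $x_{l,i}$ | always | $2j-1$ | $m\in F(l,i)$ | none | for all $m$ | falsifies it |
| $y_{l,i}$ | $i<n-l$ | $2j$ | $m\in F(l,i)$ | none | for all $m$ | verifies it |
| $z_{l,i}$ | $i<n-l$ | $2j_l-1$ | $m\in F(l,i)$ | $c_{n-i}$ | for all $m$ | outside its situation |

The types in the situation of $q$ are the $b$-, $x$- and $y$-types. The table is coherent: a type lies in the situation of each conditional it verifies or falsifies, and $n-i\notin F(l,i)$ when $i<n-l$.

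Choose satisfiable, pairwise incompatible conjunctions $\sigma_\tau$ of literals over fresh atoms, one for each type $\tau$. If $\tau$ has index $p$, put $\chi_\tau=\sigma_\tau\wedge\psi_p$. The models of $\chi_\tau$ are the valuations of type $\tau$. There are such valuations iff $p\geq p_0$, and then we call $\tau$ *active*.

Define each of $c_1,\dots,c_n,q$ as follows, reading an empty disjunction as $\bot$.

- Its situation is the disjunction of the $\chi_\tau$ over the types in its situation.
- Its premise is the disjunction over the types that verify or falsify it.
- Its conclusion is the disjunction over the types that verify it.

Valuations now behave as the table prescribes. Those without a type lie in no situation. There are at most $5M$ types, so the construction takes time polynomial in $n$ and the size of the list.

If $p_0=2M$, no $x$-type is active. Then $f_q$ is unsatisfiable, so $q$ is entailed, in agreement with (3). From now on assume $p_0<2M$, and let $L<h$ be the unique number with
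$$2j_{L-1}\le p_0\le 2j_L-1 .$$
The indices show the following.

- All $a$-types are active.
- All $x$-, $y$- and $z$-types of stage below $L$ are inactive.
- All $z$-types of stage $L$ are active.
- A type $b_l$ with $l<L$ is active iff $l=L-1$ and $p_0=2j_{L-1}$.

**The least model.** Define
$$t(c_m)=\begin{cases}\langle m,0\rangle&\text{if }m\le L,\\ \langle L,n+1-m\rangle&\text{if }m>L,\end{cases}$$
and let $E=E_t$. A valuation of an active type with falsified set $F(l,i)$ has rank
$$\langle l,0\rangle\ \text{ if }l<L,\qquad\langle L,i\rangle\ \text{ if }l=L,\qquad\langle L,n-L\rangle\ \text{ if }l>L,\tag{4}$$
where $l$ is the stage of the type. In the first case the type is $a_l$ or $b_l$, so $i=0$. In the last case it falsifies $c_{L+1}$, on which $t$ is largest.

We claim that $\theta_E=t$.

*Case $m\le L$.* A type verifying $c_m$ is some $z_{l,n-m}$ with $l<m\le L$, and so is inactive. Thus $E(v_{c_m})=\infty$. Every active type in the situation of $c_m$ has stage at least $m-1$, and $a_{m-1}$ is one of them. By (4), $E(s_{c_m})=\langle m-1,0\rangle$. As $m\le L<k$, we get $\theta_E(c_m)=\langle m,0\rangle$.

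*Case $m>L$.* Every active type in the situation of $c_m$ has stage at least $L$. So $\mathrm{jump}\,E(s_{c_m})$ exceeds all ranks of level $L$. The type $z_{L,n-m}$ is active, verifies $c_m$, and has rank $\langle L,n-m\rangle$. Any other active verifier has a greater stage, and hence rank $\langle L,n-L\rangle$. Therefore $\theta_E(c_m)=\langle L,n-m+1\rangle$.

This proves the claim. So $T(E)=E$, and $E=E^k_{KB}$ by Proposition 4.1.

**The query.** By (4), all falsifiers of $q$ have level $L$. We apply Lemma 3.1 in three cases.

*Case 1: $p_0=2j_{L-1}$.* Here $L\ge1$, and $b_{L-1}$ is active. So $\mathrm{lv}\,E(s_q)<L$, and $q$ is entailed.

*Case 2: $p_0=2j-1$ with $j_{L-1}<j\le j_L$.* Write $r_j=\langle L,i\rangle$. Every active type in the situation of $q$ has stage at least $L$, so $\mathrm{lv}\,E(s_q)=L$. The type $x_{L,i}$ is active and has rank $r_j$. Every active $x$- or $y$-type has subscript $r_{j'}$ with $j'\ge j$, and by (4) its rank is at least $r_j$. So $E(f_q)=r_j\le E(v_q)$, and $q$ is not entailed.

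*Case 3: $p_0=2j$ with $j_{L-1}<j<j_L$.* Now $r_j=\langle L,i\rangle$ with $i<n-L$. The type $y_{L,i}$ is active and has rank $r_j$. Every active $x$-type has subscript $r_{j'}$ with $j'>j$. Its rank is $r_{j'}$ or $\langle L,n-L\rangle$, and both exceed $r_j$. So $E(v_q)<E(f_q)$, and $q$ is entailed.

This establishes (3).

**Conclusion.** Part (a) follows from the upper bound, (3) and (C1).

For (b), an algorithm with $2M-2$ nonadaptive calls would put a $\mathrm{BH}_{2M-1}$-complete problem in $\mathrm{coBH}_{2M-1}$, by (C2). By (C3), the polynomial hierarchy would collapse. An algorithm with $d<\lceil\log_2(2M)\rceil$ adaptive calls has at most $2^d-1\le2M-2$ queries in its computation tree. Asking them all at once reduces this case to the nonadaptive one.

For (c), take a FirstOdd instance of length $m$ and put $n=m$. Since $2M-1\ge2n+1$, we can pad the list at its end with copies of $\bot$ to length $2M-1$. The construction above then reduces FirstOdd to non-entailment in polynomial time. As $\Theta_2^p$ is closed under complement, (C1) shows that entailment is $\Theta_2^p$-hard. ∎
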